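\documentclass[10pt, a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\SUB}{\mathcal{S}}
\newcommand{\gh}{\widehat{\gamma}}
\newcommand{\gt}{\widetilde{\gamma}}
\newcommand{\at}{\widetilde{\alpha}}
\newcommand{\bt}{\widetilde{b}}

\begin{document}

\title{A Short Proof of the Buffered Gradient Error Bound\\ for State Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient MCMC for state space models estimates the score from a short subsequence padded with a buffer.
Aicher, Ma, Foti and Fox proved that the error of this estimate decays geometrically in the buffer size when the smoothing kernels contract.
We give a shorter proof of their bound, with the same constant.
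Conditioning on the ends of the buffered window expresses the error exactly as two boundary terms, and one Lipschitz estimate controls both.
The proof needs no auxiliary lemmas and no property of Wasserstein distance beyond its definition.
The original statement and its proof define two ingredients differently.
We follow the proof, and show by example that both of the other readings are false.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In a state space model (SSM), the gradient of the loglikelihood is a posterior expectation over the latent states, and computing it takes a pass over the whole time series.
Stochastic gradient MCMC for SSMs avoids this pass by looking only at a subsequence of length $S$ and a \emph{buffer} of size $B$ around it~\cite{ma2017,aicher2019}.
Discarding the other observations biases the gradient.

The main theorem of Aicher, Ma, Foti and Fox~\cite[Theorem~1]{aicher2019} bounds this error by an explicit multiple of $L^B$, where $L<1$ is a contraction rate for the smoothing kernels.
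It is a Wasserstein counterpart of forgetting results in total variation~\cite{cappe2005,lember2021}.
Later work on nonlinear SSMs~\cite{aicher2023} and the monograph~\cite{fearnhead2024} quote the bound, and we know of no proof other than the original.
That proof works one time point at a time.
It passes from gradients to Wasserstein distances between pairwise marginals by Kantorovich--Rubinstein duality, and splits each distance by the Wasserstein triangle inequality.
It then reduces pairwise marginals to single marginals and carries these to the ends of the window with a contraction inequality for measures.

In this note, we integrate out the interior of the window first.
The error then depends only on the laws of the two end states, and no distance between interior or pairwise marginals is ever formed.
What remains is to sum one geometric series.

The ingredients have precedents.
We take the intermediate posterior $\gh$ and the use of shared random maps~\cite{diaconis1999} from~\cite{aicher2019}.
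Conditioning an additive functional on an end state is the device behind forward smoothing~\cite[Section~2.2]{delmoral2010}.
The Lipschitz dependence of such conditional expectations on the starting point is familiar from concentration of measure~\cite{djellout2004,ollivier2009}.
Our contributions are
(i) a direct proof of the bound from an exact formula for the error,
(ii) examples that settle how the theorem must be stated, and
(iii) an improvement of the rate from $L^{B/2}$ to $L^B$ for quadratic gradients.

Section~\ref{sec:background} fixes notation.
Section~\ref{sec:bounds} states and proves the main theorem and records some variants, whose proofs are in the Supplement.
Section~\ref{sec:models} gives the examples.
The main proof uses only Section~\ref{sec:background}.

\section{Background}
\label{sec:background}
\subsection{Buffered Gradients for State Space Models}
An SSM has a latent Markov chain $u_0,\dots,u_T$ with prior $p_0$ and conditionally independent observations $y_1,\dots,y_T$.
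The states lie in a subset of Euclidean space, possibly finite, and $\|\cdot\|$ is the Euclidean norm.
We fix the data and the parameter $\theta$, and write
\[
q_t(u_{t-1},u_t) = p(u_t \,|\, u_{t-1},\theta)\, p(y_t \,|\, u_t,\theta), \qquad h_t = \nabla_\theta \log q_t .
\]
As in~\cite{aicher2019}, we take $p_0$ to be stationary and draw a contiguous subsequence $\SUB$ of length $S$ with $\Pr(t\in\SUB) = S/T$.
Section~\ref{sec:variants} removes both assumptions.

Shift time so that $\SUB=\{1,\dots,S\}$.
The buffered window is $\{\ell,\dots,r\}$, where $\ell=-B$ and $r=S+B$.
Let $\gamma$ be the law of $u=u_{\ell:r}$ given all the data, and $\gt$ its law given only $y_{\ell:r}$.
The unbiased gradient $\bar g$ and the buffered gradient $\tilde g$ average the same sum under these two laws.
Their prior terms cancel, so up to a sign convention
\begin{equation}
\label{eq:error}
\bar g-\tilde g = \frac TS\,\big(\E_\gamma H-\E_{\gt}H\big), \qquad H(u)=\sum_{t=1}^S h_t(u_{t-1},u_t).
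\end{equation}
We assume that both expectations exist.

\subsection{Posteriors and Random Maps}
Define the messages
$\alpha_t = p(u_t,y_{\le t})$,
$\at_t = p(u_t,y_{\ell:t})$ and
$\beta_t = p(y_{>t}\,|\,u_t)$,
and let $Q(u)=\prod_{t=\ell+1}^r q_t(u_{t-1},u_t)$.
Let $\gh$ be the law of $u$ given $y_{\ge\ell}$.
The three posteriors differ only in their end factors:
\begin{equation}
\label{eq:three}
\gamma \propto \alpha_\ell(u_\ell)\,Q(u)\,\beta_r(u_r), \qquad
\gh \propto \at_\ell(u_\ell)\,Q(u)\,\beta_r(u_r), \qquad
\gt \propto \at_\ell(u_\ell)\,Q(u).
\end{equation}
A subscript $t$ on any of them denotes the marginal of $u_t$.

The \emph{forward random map} $f_t$ of $\gamma$ and the \emph{backward random map} $\bt_t$ of $\gt$ sample the smoothing kernels:
\begin{equation}
\label{eq:maps}
f_t(x)\sim \frac{q_{t+1}(x,\cdot)\,\beta_{t+1}(\cdot)}{\beta_t(x)}, \qquad
\bt_t(z)\sim \frac{\at_{t-1}(\cdot)\,q_t(\cdot,z)}{\at_t(z)}.
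\end{equation}
They are unconstrained where the denominator vanishes, and are drawn independently for different $t$.
Let $X^x$ be the path obtained from $X_\ell=x$ by $X_{t+1}=f_t(X_t)$.
Let $Z^z$ be the path obtained from $Z_r=z$ by $Z_{t-1}=\bt_t(Z_t)$.
The products of the kernels in Eq.~\eqref{eq:maps} telescope, so the remaining coordinates of these paths have densities
\begin{equation}
\label{eq:paths}
X^x:\ \ Q(u)\,\beta_r(u_r)/\beta_\ell(x), \qquad\qquad Z^z:\ \ \at_\ell(u_\ell)\,Q(u)/\at_r(z).
\end{equation}

A random map $f$ is \emph{$L$-Lipschitz} if $\E\|f(x)-f(x')\|\le L\|x-x'\|$ for all $x,x'$.
The Wasserstein distance $\W_p(\mu,\nu)$ is the infimum of $(\E\|x-x'\|^p)^{1/p}$ over couplings of $x\sim\mu$ and $x'\sim\nu$.

\section{Error Bounds for the Buffered Gradient}
\label{sec:bounds}
In this section, we bound Eq.~\eqref{eq:error} by the discrepancies at the two ends of the window.

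\begin{theorem}[Aicher, Ma, Foti and Fox]
\label{thm:main}
Let $\epsilon_\rightarrow=\W_1(\gamma_\ell,\gh_\ell)$ and $\epsilon_\leftarrow=\W_1(\gh_r,\gt_r)$, and let $\epsilon_1<\infty$ be their maximum over all buffered windows.
Suppose that every $h_t$ is $L_U$-Lipschitz, and that every $f_t$ and $\bt_t$ is $L$-Lipschitz with $L<1$.
Then
\begin{equation}
\label{eq:main}
\|\bar g-\tilde g\| \le T\cdot L_U\cdot\frac{1+L}{1-L}\cdot\frac{1-L^S}{S}\cdot L^B\cdot 2\epsilon_1 .
\end{equation}
\end{theorem}

These are the hypotheses and the constant of the proof in~\cite{aicher2019}.
There, Lemma~3 assumes that $f_t$ and $\bt_t$ contract, and the last line of the proof of Theorem~1 defines $\epsilon_1$ as we do.
The printed statement is looser in two places: it compares $\gamma$ with $\gt$ at the ends, and it omits the tilde on $\bt_t$.
Section~\ref{sec:models} shows that either change makes Eq.~\eqref{eq:main} false.
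Corollary~\ref{cor:direct} gives a valid bound in terms of the printed distances.

\subsection{Proof of the Main Theorem}
\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\phi(x)=\E\, H(X^x)$ and $\psi(z)=\E\, H(Z^z)$.
By Eqs.~\eqref{eq:three} and~\eqref{eq:paths}, $\phi(u_\ell)$ is the conditional mean of $H$ given $u_\ell$ under both $\gamma$ and $\gh$.
Likewise, $\psi(u_r)$ is its conditional mean given $u_r$ under both $\gh$ and $\gt$.
Adding and subtracting $\E_{\gh}H$ gives
\begin{equation}
\label{eq:identity}
\E_\gamma H-\E_{\gt}H = \int\phi\;d(\gamma_\ell-\gh_\ell)+\int\psi\;d(\gh_r-\gt_r).
\end{equation}

Drive $X^x$ and $X^{x'}$ with the same maps.
Each map is independent of the states it acts on, so $\E\|X_t^x-X_t^{x'}\|\le L^{B+t}\|x-x'\|$.
Therefore\footnote{Eq.~\eqref{eq:lip} also settles integrability. It makes $x\mapsto\E\|H(X^x)\|$ Lipschitz. This function is integrable under $\gamma_\ell$, so it is finite everywhere, and it is integrable under $\gh_\ell$ because $\epsilon_\rightarrow<\infty$. The same holds at the right end.}
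\begin{equation}
\label{eq:lip}
\E\|H(X^x)-H(X^{x'})\| \le C\,\|x-x'\|, \qquad C=L_U\sum_{t=1}^S\big(L^{B+t-1}+L^{B+t}\big),
\end{equation}
and $\phi$ is $C$-Lipschitz.
So is $\psi$, because the reflection $t\mapsto S-t$ exchanges $\ell$ with $r$ and permutes the $S$ pairs $\{t-1,t\}$.

For any coupling $(x,x')$ of $\gamma_\ell$ and $\gh_\ell$, the first integral in Eq.~\eqref{eq:identity} equals $\E[\phi(x)-\phi(x')]$.
Its norm is therefore at most $C\epsilon_\rightarrow$, and similarly the norm of the second is at most $C\epsilon_\leftarrow$.
Hence
\begin{equation}
\label{eq:window}
\|\bar g-\tilde g\|\le \frac TS\,C\,(\epsilon_\rightarrow+\epsilon_\leftarrow),
\end{equation}
and $C=L_U(1+L)L^B(1-L^S)/(1-L)$ gives Eq.~\eqref{eq:main}.
\end{proof}

\subsection{Relaxations and Variants}
\label{sec:variants}
The proof covers the relaxations in~\cite{aicher2019} as it stands.
For nonuniform sampling, put the weights $\Pr(t\in\SUB)^{-1}$ inside $H$, which replaces $T/S$ by the largest weight.
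Stationarity of $p_0$ was never used, since $\at_\ell$ can be any function for which the laws in Eq.~\eqref{eq:three} are normalizable.
If the window is cut off by the start of the series, then $\gh=\gamma$, and if it is cut off by the end, then $\gh=\gt$.
In either case the term of Eq.~\eqref{eq:identity} for the short side vanishes.

One can also remove $\gh$ from the bound, at the price of a factor that tends to one geometrically.

\begin{corollary}
\label{cor:direct}
Let $\delta_1$ be the maximum of $\W_1(\gamma_\ell,\gt_\ell)$ and $\W_1(\gamma_r,\gt_r)$ over all buffered windows.
Under the hypotheses of Theorem~\ref{thm:main}, Eq.~\eqref{eq:main} holds with $\epsilon_1$ replaced by $\delta_1/(1-L^{S+2B})$.
\end{corollary}

In linear Gaussian SSMs, $h_t$ is quadratic in $v=u_{t-1:t}$, so it is not Lipschitz.
The companion result for this case, \cite[Theorem~2]{aicher2019}, has rate $L^{B/2}$.
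The paths $X^x$ and $Z^z$ give the full rate $L^B$.

\begin{theorem}
\label{thm:quad}
Suppose that $\|h_t(v)-h_t(v')\|\le L_U'\|vv^\top-v'v'^\top\|_F$, and that every $f_t$ and $\bt_t$ satisfies $\E\|f(x)-f(x')\|^2\le L^2\|x-x'\|^2$ with $L<1$.
Define $\epsilon_2$ like $\epsilon_1$, with $\W_2$ in place of $\W_1$.
Let $M=\max_{t\in\SUB}\E_\gamma\|u_{t-1:t}\|^2$ and $D=2\epsilon_2\sqrt{1+L^2}\,L^B$, and assume both are finite.
Then
\[
\|\bar g-\tilde g\|\le \frac TS\cdot L_U'\cdot\frac{1-L^S}{1-L}\cdot D\,\big(2\sqrt M+D\big).
\]
\end{theorem}

\section{Example Models}
\label{sec:models}
In this section, we show that the two departures from the printed wording in Theorem~\ref{thm:main} are necessary.
Time is not shifted here.

\subsection{The Distances at the Ends}
We construct a hidden Markov model in which the random maps of all three posteriors contract, but Eq.~\eqref{eq:main} fails with $\delta_1$ in place of $\epsilon_1$.

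Place the states $1,\dots,N$ at the vertices of a regular simplex with unit edges, so that $\W_1$ is total variation distance.
With probability $\eta$, the chain jumps to a uniform state.
Otherwise it moves from $i$ to each available neighbor $i\pm1$ with probability $\theta$, and stays put with the remaining probability.
The uniform prior is stationary.
Let $p(y\,|\,i)=2^{yi-N-2}$ for $y\in\{-1,0,1\}$, with the remaining mass on a fourth symbol.
Take
\[
\theta=1/4,\qquad T=6,\qquad S=B=1,\qquad y=(1,-1,0,0,1,-1).
\]

We have $|h_t|\le4$, so $L_U=8$ is a valid Lipschitz constant.
For $\eta>0$, all entries of all smoothing kernels exceed some $\sigma>0$.
Each kernel is then sampled by a map that, with probability $N\sigma$, sends every state to one common uniform state.
These maps are Lipschitz with $L=1-N\sigma<1$.
The proposed bound is thus $96(1+L)L\,\delta_1\le192\,\delta_1$.

First set $\eta=0$ and write $\Delta_t=u_t-u_{t-1}$.
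The observations sum to zero over the whole series and over every window $\{t-2,\dots,t+1\}\cap\{0,\dots,6\}$.
So the full likelihood and each window likelihood are proportional to functions of the increments alone, bounded above and below by positive constants independent of $N$.
The event $7\le u_0\le N-6$ therefore has probability $1-O(1/N)$ under each of the corresponding posteriors.
On this event, $u_0$ is uniform and independent of the increments.
It follows that every $\gamma_t$ and $\gt_t$ is within $O(1/N)$ of uniform, and $\delta_1=O(1/N)$.

Now take $\SUB=\{4\}$ and condition on the same event.
Under the prior, the increments are independent with law $(\frac14,\frac12,\frac14)$ on $(-1,0,1)$.
The full likelihood is proportional to $2^{-\Delta_2-\Delta_6}$ and leaves the law of $\Delta_4$ unchanged.
The window likelihood is proportional to $2^{\Delta_3+\Delta_4+\Delta_5}$ and changes that law to $(\frac19,\frac49,\frac49)$.
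Since $h_4=4$ for a move and $h_4=-4$ otherwise,
\[
|\bar g-\tilde g| = 6\cdot\tfrac49+O(1/N).
\]
For large $N$ this exceeds $192\,\delta_1$.
Both quantities are continuous at $\eta=0$, so the violation persists for small $\eta>0$.

\subsection{The Backward Maps}
It is also not enough that the forward and backward maps of $\gamma$ contract.
Let the latent state be constant in time and uniform on $\{0,1\}$.
Each observation is a blank with probability $\frac12+\theta u_t$, and equals $u_t$ otherwise.
Take $\theta=0$ and $y_1=y_T=0$, with all other observations blank.

Then $\gamma$ is a point mass, and its random maps can all be taken to be constant.
With $L=0$ and $B\ge1$, the right side of Eq.~\eqref{eq:main} would vanish.
However, on a window that contains neither $1$ nor $T$, the law $\gt$ is uniform on the two constant paths and $h_t=2u_t$.
Hence $|\bar g-\tilde g|=T$.

\section{Conclusions}
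\label{sec:conclusions}
The error of the buffered gradient is exactly the sum of the two boundary terms in Eq.~\eqref{eq:identity}.
The bound of Aicher, Ma, Foti and Fox follows by computing the Lipschitz constant of their integrands.
The examples show that the bound needs the backward maps of the buffered posterior.
They also show that its constant must be increased if the end distances compare $\gamma$ directly with $\gt$.
We have not determined whether the increase in Corollary~\ref{cor:direct} is the smallest possible.

\appendix
\begin{center}
\Large Supplement
\end{center}

\section{Proofs for Section~\ref{sec:variants}}
Nothing in this supplement is used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:direct}]
Let $n=S+2B$.
Starting the same forward maps from any coupling of $\gamma_\ell$ and $\gh_\ell$ shows that $\W_1(\gamma_r,\gh_r)\le L^n\epsilon_\rightarrow$.
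The backward maps show in the same way that $\W_1(\gh_\ell,\gt_\ell)\le L^n\epsilon_\leftarrow$.
By the triangle inequality for $\W_1$,
\[
\epsilon_\rightarrow\le\delta_1+L^n\epsilon_\leftarrow, \qquad
\epsilon_\leftarrow\le\delta_1+L^n\epsilon_\rightarrow .
\]
Adding these gives $\epsilon_\rightarrow+\epsilon_\leftarrow\le2\delta_1/(1-L^n)$, which we substitute in Eq.~\eqref{eq:window}.
For a window that is cut off, one of $\epsilon_\rightarrow,\epsilon_\leftarrow$ is zero and the other is at most $\delta_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Let $v,v'$ be random vectors with $\E\|v\|^2\le m^2$ and $\E\|v-v'\|^2\le a^2$.
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cs}
\E\|vv^\top-v'v'^\top\|_F\le\E\big[2\|v\|\,\|v-v'\|+\|v-v'\|^2\big]\le(m+a)^2-m^2 .
\end{equation}
Start the same forward maps from an optimal $\W_2$ coupling of $\gamma_\ell$ and $\gh_\ell$.
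This couples the pairs $u_{t-1:t}$ under $\gamma$ and $\gh$ within root mean square distance $a_t=L^{t-1}D/2$.
In particular, the root second moment of the pair under $\gh$ is at most $\sqrt M+a_t$.
The backward maps similarly couple the pairs under $\gh$ and $\gt$ within $c_t=L^{S-t}D/2$.
Applying Eq.~\eqref{eq:cs} to each coupling and adding,
\[
\|\E_\gamma h_t-\E_{\gt}h_t\|\le L_U'\big[(\sqrt M+a_t+c_t)^2-M\big]\le L_U'\,(a_t+c_t)\big(2\sqrt M+D\big).
\]
The result follows from $\sum_{t=1}^S(a_t+c_t)=D(1-L^S)/(1-L)$.
\end{proof}

Theorem~\ref{thm:quad} implies the bound of~\cite[Theorem~2]{aicher2019} whenever $DL^{B/2}\le1$, because then
\[
\big(2\sqrt M+D\big)L^{B/2}\le2\sqrt M+1
\qquad\text{and}\qquad
\frac{1-L^S}{1-L}\le\frac{1-L^{S/4}}{1-L^{1/4}}\le2\cdot\frac{1-L^{S/4}}{1-L^{1/2}} .
\]
We do not claim that bound for larger $D$.
Its proof rests on~\cite[Lemma~2]{aicher2019}, which as stated fails for point masses at $0$ and at a point of norm greater than one.

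\end{document}
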